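\documentclass[final,3p]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,latexsym}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}

\journal{ }

\begin{document}

\begin{frontmatter}

\title{Topological exactness of the fictitious domain method\\ for plates with holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal design of a simply supported plate with an unknown number of holes, and its approximation by the fictitious domain method. The load is nonnegative, the material has a positive price and the cost decreases with the deflection. No perimeter term, filter or regularity constraint is added. We prove that the method is topologically exact. Once the penalization parameter is below a threshold depending only on the data, every optimal design is the characteristic function of a set obtained from a true optimal plate by a homeomorphism of the plane. In particular, it has the same finite number of holes. Inside the design region, the approximating boundaries are of class $\mathcal C^{1,\alpha}$ uniformly in the parameter, and they converge in $\mathcal C^1$ along subsequences.
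\end{abstract}

\end{frontmatter}

\section{Introduction}

In topological optimization, the number of holes is one of the unknowns. A convenient way to let it vary is to replace the holes by an elastic foundation of stiffness $1/\epsilon$ and to optimize a coefficient in a fixed domain, see Neittaanm\"aki, Pennanen, Tiba \cite{NPT} and Neittaanm\"aki, Tiba \cite{NT}. Tiba, Murea \cite{TM} applied this idea to simply supported plates. They computed the gradient of the penalized cost and observed holes opening and closing along the iterations. Two questions stand behind such computations. Is there an optimal plate with finitely many holes? And are the holes of the penalized optimum those of an optimal plate? Convergence of the costs, of the states or of the characteristic functions cannot settle the second question, since it does not detect small holes, small islands or thin bridges.

For the exact problem with a second order equation, existence is due to \v{S}ver\'ak \cite{Sv} when the number of holes is bounded in advance, and to Buttazzo, Dal Maso \cite{BDM} when the cost is monotone. Buttazzo, Maiale, Mazzoleni, Tortone, Velichkov \cite{BMMTV} proved the regularity of optimal membranes for affine costs, if the right-hand sides of the state and adjoint equations are comparable. For fixed $\epsilon$, the optimal interface is a free boundary of unstable type. Second order problems of this kind are studied by Chanillo, Kenig, To \cite{CKT} and by Ferreri, Mazari-Fouquer, Prunier \cite{FMP}. Concerning estimates which are uniform in a singular limit, the closest work is Audrito, Serra \cite{AS}. It treats a single autonomous equation with a smooth nonlinearity, and improves the flatness of an interface as long as it exceeds the square root of the relative width of the transition layer. The optimality system of \cite{TM} has four coupled equations and a discontinuous nonlinearity, and its topology depends on all the scales.

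The purpose of this article is to answer both questions affirmatively, for nonnegative loads and monotone costs (Theorem \ref{main}). For small $\epsilon$, the penalized optimum has no intermediate densities, its boundary is uniformly regular, and it has exactly the topology of an optimal plate. The optimal plate need not be unique and it may touch the boundary of the design region. We know of no earlier result of this type, even for membranes.

The main step is to show that, near the interface, the two states and the two adjoint states are multiples of one function, up to a higher order error which is uniform in $\epsilon$. It rests on a version of the monotonicity formula of Alt, Caffarelli, Friedman \cite{ACF} with a potential and a right-hand side (for the latter, compare Caffarelli, Jerison, Kenig \cite{CJK}). That this formula improves in the presence of a thick complement is an idea used by Aguilera, Caffarelli, Spruck \cite{ACS}. In \cite{ACS}, \cite{BMMTV}, proportionality comes from boundary Harnack principles, which we do not need. We also adapt the translation argument of Savin, Valdinoci \cite{SV} and the scaling argument of Simon \cite{Si}.

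The article is organized in the following way. Section 2 introduces the model and some estimates valid for arbitrary designs. Section 3 contains the optimization problems, the main theorem and the consequences of optimality. Blow-up limits are classified in Section 4, and the proof is completed in Section 5. Two examples are discussed at the end.

\section{The plate and its fictitious domain approximation}

Let $D\subset\RR^2$ be a bounded domain of class $\mathcal C^{1,1}$, let $d(x)=\mathrm{dist}(x,\RR^2\setminus D)$, and let $f\in L^\infty(D)$, $f\ge0$, be the load. As in \cite{TM}, a plate is an open set $\Omega\subset D$ and its deflection satisfies $\Delta\Delta y=f$ with the Navier conditions $y=\Delta y=0$. For an arbitrary open set, this means
\begin{equation}\label{plate}
-\Delta z_\Omega=f,\qquad -\Delta y_\Omega=z_\Omega\quad\hbox{in }\Omega,\qquad y_\Omega,z_\Omega\in H^1_0(\Omega).
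\end{equation}

A \emph{design} is a measurable function $\theta:D\to[0,1]$. For $\epsilon>0$ and $h\in L^\infty(D)$, we denote by $u=Rh=R_{\theta,\epsilon}h\in H^1_0(D)$ the solution of
\begin{equation}\label{pen}
-\Delta u+\mu u=h\quad\hbox{in }D,\qquad \mu=\frac{1-\theta}{\epsilon}.
\end{equation}
It belongs to $W^{2,s}(D)$ for every $s<\infty$. We also allow $\epsilon=0$. In this case the designs are required to be characteristic functions, and $Rh$ is the minimizer of $\int|\nabla v|^2-2hv$ on
$$V_\theta=\{v\in H^1_0(D);\ (1-\theta)v=0\hbox{ a.e.}\}.$$
The states and the torsion function of a design are
$$z=Rf,\qquad y=Rz,\qquad w=R1 .$$

Designs and states are extended by zero outside $D$. We write $(\cdot,\cdot)$ for the scalar product of $L^2(D)$, $\|\cdot\|$ for the $L^\infty$ norm and $\av vr$ for the mean of $v$ on the disc $B_r=B_r(x)$. Suprema are essential suprema. The symbols $R'$, $\mu'$, $y'$, $w'$ refer to a second design $\theta'$.

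We recall some standard facts. The operator $R$ is symmetric. If $h\ge0$, then $Rh$ is nonnegative and nondecreasing with respect to $\theta$ and to $\epsilon$. If $\theta$ is a characteristic function, $R_{\theta,\epsilon}h\to R_{\theta,0}h$ strongly in $H^1_0(D)$ as $\epsilon\to0$. Moreover,
\begin{equation}\label{dom}
|Rh|\le\|h\|\,w,\qquad w\le Cd .
\end{equation}
For $\epsilon>0$, we have the identity
\begin{equation}\label{res}
(k,(R'-R)h)=\int_D(\mu-\mu')\,Rk\;R'h .
\end{equation}
Let $v$ be one of $(Rh)^+$, $(Rh)^-$, $|Rh|$, and let $L$ be $\|h^+\|$, $\|h^-\|$, $\|h\|$, respectively. Kato's inequality gives $\Delta v\ge\mu v-L$ in $\RR^2$. Hence, by the mean value inequality and by testing with a cut-off function,
\begin{equation}\label{mean}
v(x)\le\av vr+Lr^2,\qquad \int_{B_r}\mu v\le C\left(\av v{2r}+Lr^2\right).
\end{equation}
Writing $v=\theta v+\epsilon\mu v$, we infer
\begin{equation}\label{decay}
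\av vr\le C\left(\av\theta r+\epsilon r^{-2}\right)\left(\av v{2r}+Lr^2\right).
\end{equation}
The first inequality in (\ref{mean}) (for a.e.\ $x$), the inequality (\ref{decay}) and the next two propositions pass to the limit as $\epsilon\to0$, with $\theta$, $\theta'$ and $r$ fixed. Thus they hold for $\epsilon\ge0$, and it suffices to prove them for $\epsilon>0$.

\begin{proposition}\label{local}
Let $0\le h,k\le L$, $u=Rh$, $v=Rk$ and $0<r\le1$.

(i) If $B_{3r}\subset D$, $\theta'=1$ in $B_{3r}$ and $\theta'=\theta$ elsewhere, then, with an absolute constant,
$$r\frac{d}{dr}\left(\av ur\av vr\right)\le C\,(k,(R'-R)h).$$

(ii) If $\theta'=0$ in $B_r$ and $\theta'=\theta$ elsewhere, then, for any $s\in(0,1)$ and with $C=C(D,L)$,
$$(k,(R-R')h)\le C\left(s^{-4}\av u{2r}\av v{2r}+s^2r^2+r^4\right),\qquad \int_{B_r}R'h\le C\epsilon .$$
\end{proposition}

\textbf{Proof.} (i) The function $R'h\ge u$ is superharmonic in $B_{3r}$, so $R'h\ge\frac14\av ur$ in $B_r$. By (\ref{res}), $(k,(R'-R)h)\ge\frac14\av ur\int_{B_r}\mu v$. On the other hand,
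$$r\frac d{dr}\av vr=\frac1{2\pi r^2}\int_{B_r}\left(r^2-|\cdot-x|^2\right)\Delta v\le\frac1{2\pi}\int_{B_r}\mu v .$$
We exchange the roles of $h$ and $k$ and add the results.

(ii) Put $a=\av u{2r}$ and $b=\av v{2r}$. Both are bounded, and by symmetry we may assume $b\le a$. Since $R'h\le u$, (\ref{mean}) gives $\epsilon^{-1}\int_{B_r}R'h\le C(a+r^2)$. This estimate, which does not use $b\le a$, contains the second assertion. The mean value inequality on discs of radius $sr$ gives $v\le 4s^{-2}b+Ls^2r^2$ in $B_r$. By (\ref{res}),
$$(k,(R-R')h)\le C(s^{-2}b+s^2r^2)(a+r^2),$$
and we conclude since $s^{-2}br^2\le s^{-4}ab+r^4$.\quad$\Box$

\medskip

The next result applies at points where the void has positive density. It is essential that $\|h^+\|$ and $\|h^-\|$ appear separately in (\ref{two}).

\begin{proposition}\label{twophase}
Assume that $\sqrt\epsilon\le r\le1$, $r>0$, and that $\av{1-\theta}\rho\ge c_0>0$ for all $\rho\ge r$. There are $\delta\in(0,1)$, $\kappa$ and $C$, depending only on $c_0$ and $D$, such that for $h,k\in L^\infty(D)$
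\begin{equation}\label{two}
\sup_{B_r}(Rh)^+\;\sup_{B_r}(Rh)^-\le C\,\|h^+\|\,\|h^-\|\,r^{2+2\delta}.
\end{equation}
If $\theta'=\theta$ outside $B_r$ and $N(h)=\av{|Rh|}{\kappa r}+r^2\|h\|$, then
\begin{equation}\label{bil}
\|(R'-R)h\|\le CN(h),\qquad |(k,(R'-R)h)|\le CN(h)N(k).
\end{equation}
\end{proposition}

\textbf{Proof.} For (\ref{two}), we may assume $h^\pm\not\equiv0$ and $r\le1/2$. The functions $v_1=(Rh)^+/\|h^+\|$ and $v_2=(Rh)^-/\|h^-\|$ are Lipschitz and satisfy $v_i\le w$, $v_1v_2=0$ and $\Delta v_i\ge\mu v_i-1$. For $r\le\rho\le1$, set
$$A_i(\rho)=\int_{B_\rho}|\nabla v_i|^2+\mu v_i^2,\qquad
\gamma_i(\rho)^2=\frac{\rho^2\int_{\partial B_\rho}|\partial_\tau v_i|^2+\mu v_i^2}{\int_{\partial B_\rho}v_i^2},$$
where $\partial_\tau$ is the tangential derivative, and $\gamma_i=\infty$ if the denominator vanishes. Testing with $v_i$ gives $A_i(1)\le C$. Since $\rho^2\mu\ge1-\theta$, the density assumption and the Poincar\'e inequality give $\av{v_i^2}\rho\le CA_i(\rho)$. Consequently, for a.e.\ $\rho$ and any finite $\gamma\in[0,\gamma_i(\rho)]$,
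\begin{equation}\label{ode}
\rho\frac{dA_i}{d\rho}\ge2\gamma\int_{\partial B_\rho}v_i\,\partial_\rho v_i\ge2\gamma\Big(A_i-\int_{B_\rho}v_i\Big)\ge2\gamma\left(A_i-C\rho^2\sqrt{A_i}\right).
\end{equation}

Let $\Sigma=\min(\gamma_1,2)+\min(\gamma_2,2)$. If both $\gamma_i$ are finite, Wirtinger's inequality gives $\gamma_i\ge\pi/\omega_i$, where $\omega_i$ is the angular measure of $\{v_i>0\}\cap\partial B_\rho$. As $\omega_1+\omega_2\le2\pi$, we always have $\Sigma\ge2$.

Call $\rho$ good if the mean of $1-\theta$ on $\partial B_\rho$ is at least $c_0/2$. We claim that $\Sigma\ge2+\sigma$ for good radii, with $\sigma=\sigma(c_0)>0$. Otherwise $\Sigma\to2$ along a sequence of such configurations. We rescale them to the unit circle, where we may assume $1-\theta\to V\not\equiv0$ weakly-$*$ and $\gamma_i\to\bar\gamma_i\in[0,\infty]$. If $\bar\gamma_i<\infty$, the functions $v_i$, normalized in $L^2$, converge uniformly on a subsequence to some $\psi_i$ with $\int|\partial_\tau\psi_i|^2+V\psi_i^2\le\bar\gamma_i^2$. In particular, both $\bar\gamma_i$ are positive. Hence both are smaller than $2$ and their sum is $2$. Wirtinger's inequality now forces each of the disjoint sets $\{\psi_i>0\}$ to have measure $\pi$, and $\int V\psi_i^2=0$. Thus $V=0$, a contradiction.

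For $\rho\ge r$, the good radii fill a subset of $(c_0\rho/8,\rho)$ of measure at least $c_0\rho/8$. So, for some $\delta\in(0,1)$,
$$\int_{2r}^1(\Sigma-2)\frac{d\rho}\rho\ge4\delta\log\frac1r-C.$$
Put $\tilde A_i=A_i+\rho^{4-2\delta}$ and notice that $\rho^2\sqrt{A_i}\le\rho^\delta\tilde A_i$. With $\gamma=\min(\gamma_i,2-\delta)$ in (\ref{ode}), we get
$$\rho\frac d{d\rho}\log(\tilde A_1\tilde A_2)\ge2\Sigma-4\delta-C\rho^\delta .$$
Integration gives $\tilde A_1(2r)\tilde A_2(2r)\le Cr^{4+4\delta}$. By (\ref{mean}), $\sup_{B_r}v_i^2\le C\tilde A_i(2r)$, and (\ref{two}) follows.

For (\ref{bil}), let $\rho=nr$ with $n$ large, $m=\sup_{B_r}|R'h|$ and $m_0=\sup_{B_{2\rho}}|Rh|+\rho^2\|h\|$. The function $(R'-R)h$ solves the homogeneous equation in $D\setminus B_r$, so $\|(R'-R)h\|\le m+m_0$. Thus $|R'h|\le m+2m_0$ in $B_{2\rho}$. We use $1=\theta'+\epsilon\mu'$ and (\ref{mean}) to obtain
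$$\av{|R'h|}\rho\le(1-c_0+Cn^{-2})(m+3m_0),\qquad m\le(1-1/n)^{-2}\av{|R'h|}\rho+m_0 .$$
For $n=n(c_0)$ large, this yields $m\le Cm_0$, and $m_0\le CN(h)$ if $\kappa=4n$. This proves the first bound. By (\ref{res}),
$$|(k,(R'-R)h)|\le m\int_{B_r}\mu|Rk|+\sup_{B_r}|Rk|\int_{B_r}\mu'|R'h|,$$
and (\ref{mean}) gives the second one.\quad$\Box$

\section{The optimization problems and their solutions}

We consider cost integrands of the form
\begin{equation}\label{cost}
J(x,y)=Q(x)-b(x)\Phi(x,y),\qquad Q>0,\quad b\ge0,\quad\Phi(x,0)=0,\quad\Phi_y>0,
\end{equation}
where $Q,b\in\mathcal C^2(\overline D)$, $\Phi\in\mathcal C^2(\overline D\times[0,M])$ and $M\ge\|y_D\|$. Any $\mathcal C^2$ function with $J(x,0)>0$ and $J_y<0$ is of this form. So is, up to an additive constant in the cost, the tracking problem for $\int_\Omega Q+\frac12\int_Db\,(y-y_d)^2$ with a smooth target $y_d>M$. The shape optimization problem and its approximation are
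\begin{eqnarray}
&&\min\Big\{\cJ(\Omega)=\int_\Omega J(x,y_\Omega)\,dx;\ \Omega\subset D\hbox{ open}\Big\},\label{P}\\
&&\min\Big\{\cJ_\epsilon(\theta)=\int_D\theta\,J(x,R_{\theta,\epsilon}^2f)\,dx;\ \theta\hbox{ design}\Big\}.\label{Pe}
\end{eqnarray}
In \cite{TM}, $\theta$ is a regularized Heaviside function of a continuous parametrization. Such designs are weakly-$*$ dense, so (\ref{Pe}) is the closure of the approximating problem studied there.

The adjoint states of a design are
$$p=Rk,\qquad q=Rp,\qquad\hbox{where }k=-\theta J_y(x,y)\ge0 .$$
For $\epsilon>0$, it follows from (\ref{res}) that the derivative of $\cJ_\epsilon$ with respect to $\theta$ is $-g$, where
\begin{equation}\label{g}
g=\frac1\epsilon\,(yp+zq)-J(x,y).
\end{equation}
This is the descent direction used in \cite{TM}, where $p$ and $q$ have the opposite sign. Our main result is the following.

\begin{theorem}\label{main}
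There are positive constants $\epsilon_0$, $\alpha$, $N_0$, $C$, depending only on $D$, $f$ and $J$, with the following properties.

(i) The problem (\ref{P}) has solutions. Each of them coincides, up to a null set, with a solution bounded by at most $N_0$ disjoint Jordan curves. We call the latter an optimal plate.

(ii) For $0<\epsilon\le\epsilon_0$, every solution of (\ref{Pe}) is the characteristic function of $\Omega_\epsilon=\{g>0\}\subset\subset D$. We have $\nabla g\ne0$ on $\{g=0\}=\partial\Omega_\epsilon$, and this set consists of at most $N_0$ Jordan curves. On each compact subset of $D$, its unit normal is $\alpha$-H\"older continuous, with a constant independent of $\epsilon$ and of the solution.

(iii) For every such $\Omega_\epsilon$, there are an optimal plate $\Omega$ and a homeomorphism of $\RR^2$ which maps $\Omega$ onto $\Omega_\epsilon$. Moreover, $0\le\cJ(\Omega_\epsilon)-\cJ(\Omega)\le C\sqrt\epsilon$.

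(iv) For any sequence $\Omega_{\epsilon_j}$ with $\epsilon_j\to0$, there is a subsequence along which (iii) holds with a fixed optimal plate $\Omega$, and $\partial\Omega_{\epsilon_j}\to\partial\Omega$ in the Hausdorff distance. Inside $D$, the boundary $\partial\Omega$ is of class $\mathcal C^{1,\alpha}$ and the convergence holds locally in the sense of $\mathcal C^1$ graphs.
\end{theorem}

The proof ends in Section 5. We start with existence, by a monotonicity argument in the spirit of \cite{BDM}.

\begin{proposition}\label{exist}
The problem (\ref{Pe}) has a solution for every $\epsilon\ge0$, and $\min\cJ_\epsilon\le\min\cJ_0\le\inf\cJ$. If $\theta_j$ are solutions for positive $\epsilon_j\to0$, a subsequence converges in $L^1(D)$ to a solution for $\epsilon=0$.
\end{proposition}

\textbf{Proof.} For $\epsilon>0$, the cost is continuous on the weakly-$*$ compact set of designs. By the maximum principle and the monotonicity of $J$, we have $\cJ_\epsilon\le\cJ_0$ on characteristic functions, and $\cJ_0(1_\Omega)\le\cJ(\Omega)$ for open sets.

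On a subsequence, $\theta_j\to\theta_*$ weakly-$*$, and $w_j,z_j,y_j$ converge to $w_*,z_*,y_*$ weakly in $H^1_0(D)$ and a.e. Let $\chi=1_{\{w_*>0\}}$. From $\int(1-\theta_j)w_j^2\le C\epsilon_j$ we get $\theta_*\ge\chi$. By (\ref{dom}), $z_*,y_*\in V_\chi$, and they satisfy $-\Delta z_*\le f$ and $-\Delta y_*\le z_*$ in $D$. Testing with $(z_*-R_{\chi,0}f)^+$ and then with $(y_*-R_{\chi,0}^2f)^+$, we find $y_*\le R^2_{\chi,0}f$. Therefore
$$\cJ_0(\chi)+\int_D(\theta_*-\chi)Q\le\lim\cJ_{\epsilon_j}(\theta_j)\le\inf\cJ_0 .$$
So $\chi$ is optimal and $\theta_*=\chi$. Since the limit is a characteristic function, the convergence is strong.\quad$\Box$

\medskip

From now on, $\theta$ is a solution of (\ref{Pe}) for some $\epsilon\in[0,\epsilon_0]$. The number $\epsilon_0$ will be decreased finitely many times. Unless otherwise stated, the constants depend only on $D$, $f$ and $J$. We introduce the closed sets
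$$
\begin{array}{lll}
Z^+=\{x\in D;\ g\ge0\},& Z^-=\{x\in D;\ g\le0\}\cup(\RR^2\setminus D),&\hbox{if }\epsilon>0,\\[1mm]
Z^+=\mathrm{supp}\,\theta,& Z^-=\mathrm{supp}(1-\theta),&\hbox{if }\epsilon=0,
\end{array}
$$
where the supports are essential supports in $\RR^2$. We put
$$\Gamma=Z^+\cap Z^-,\qquad\Omega=\RR^2\setminus Z^- .$$
For $\epsilon>0$, the set $Z^+$ is compact in $D$, because $g=-Q$ on $\partial D$. In both cases, $\theta=1$ a.e.\ in $\Omega$ and $\theta=0$ a.e.\ outside $Z^+$. For $\epsilon>0$, this is the first order optimality condition. In particular, $\theta\equiv0$ or $\theta\equiv1$ on any connected open set which does not meet $\Gamma$. If $\Gamma$ is empty, so is $\Omega$.

We also need finite variations. Let $\theta'\ge\theta$ or $\theta'\le\theta$. Then $y'-y$ has constant sign, so
$$\int_D\theta\,\big(J(x,y)-J(x,y')\big)=\Lambda\,(k,y'-y),$$
where $1/C\le\Lambda\le C$, and $\Lambda\to1$ uniformly as $\|y'-y\|\to0$. In the identity
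\begin{equation}\label{dy}
y'-y=(R'-R)z+R(R'-R)f+(R'-R)^2f,
\end{equation}
the last term is nonnegative in both cases. Hence $\cJ_\epsilon(\theta)\le\cJ_\epsilon(\theta')$ implies
\begin{equation}\label{opt}
\Lambda\left[(k,(R'-R)z)+(p,(R'-R)f)\right]\le\int_D(\theta'-\theta)J(x,y').
\end{equation}
At first, this gives information only on the combination
$$\Pi(r)=\av yr\av pr+\av zr\av qr .$$

\begin{proposition}\label{growth}
There are positive constants $c$, $C$, $K$, $r_0$ such that, for discs centered on $\Gamma$ with $K\sqrt\epsilon\le r\le r_0$,
$$cr^2\le\Pi(r)\le Cr^2,\qquad\av{1-\theta}r\ge c .$$
The last inequality also holds for $r\ge r_0$.
\end{proposition}

\textbf{Proof.} Put $\tau(r)=\av\theta r+\epsilon r^{-2}$ and $T(r)=r^{-2}\Pi(r)+\av wr+r^2$, for $\sqrt\epsilon\le r\le1$. We remove $B_r$ from the design and use (\ref{opt}), Proposition \ref{local}(ii) and $J(x,y')\ge\min Q-Cy'$. This gives the first of the inequalities
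\begin{equation}\label{iter}
\tau(r)\le C\left(s^{-4}r^{-2}\Pi(2r)+s^2+r^2+\epsilon r^{-2}\right),\qquad T(r)\le C\tau(r)T(2r)+r^2,
\end{equation}
for any $s\in(0,1)$. The second one follows from (\ref{dom}) and (\ref{decay}). Since $r^2\le T(2r)/4$, we may fix $\eta\in(0,1)$ such that $T(2r)\le\eta$ and $\epsilon\le\eta r^2$ imply $T(r)\le T(2r)/2$.

Suppose that $\Pi(2r)<cr^2$ at some $x\in\Gamma$, where $K\sqrt\epsilon\le 2r\le r_0$. If $c$, $r_0$ and $1/K$ are small, then $T(2r)\le C$ and (\ref{iter}) gives $T(r)\le\eta$. Thus $T(\rho)\le\eta\rho/r$ for all $\rho=2^{-i}r$ with $\epsilon\le\eta\rho^2$.

If $\epsilon>0$, the last such radius satisfies $\rho^2\le C\epsilon$ and $T(\rho)\le C/K$. By (\ref{mean}),
$$(yp+zq)(x)\le C\rho^2T(\rho)\le C\epsilon/K,\qquad y(x)\le C/K .$$
For large $K$, this means $g(x)<0$. If $\epsilon=0$, (\ref{iter}) shows that $\av\theta\rho\to0$ along these radii. The same is true for all centers close to $x$, so $\theta=0$ a.e.\ near $x$ by Lebesgue's theorem. In both cases $x\notin Z^+$. This contradiction proves the lower bound for $\Pi$.

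Let now $x\in Z^-$ and $3r<d(x)$. We fill $B_{3\rho}$, for $\rho\le r$, and use (\ref{opt}) and Proposition \ref{local}(i). After integration in $\rho$,
\begin{equation}\label{fill}
\Pi(r)\le C\epsilon+C\int_0^r\rho\,\av{(1-\theta)Q}{3\rho}\,d\rho .
\end{equation}
Indeed, if $\epsilon>0$, then $\Pi(0+)\le C\epsilon$ because $g(x)\le0$. If $\epsilon=0$, then $\Pi(0+)=0$ at almost every point of $\{\theta=0\}$, and (\ref{fill}) extends to $Z^-$ by continuity in $x$.

With $\sigma=\av{1-\theta}{3r}$, we have $\av{1-\theta}{3\rho}\le\min(1,\sigma r^2/\rho^2)\le\sqrt\sigma\,r/\rho$. So $\Pi(r)\le C\epsilon+C\sqrt\sigma\,r^2$. For $x\in\Gamma$, this gives the upper bound and, if $K$ is large, $\sigma\ge c$. If $3r\ge d(x)$, then $\Pi(r)\le Cr^2$ by (\ref{dom}), and a fixed fraction of $B_{4r}$ lies outside $D$. It remains to enlarge $K$ and to require $K\sqrt{\epsilon_0}\le r_0$. The density bound extends to $r\ge r_0$ since $D$ is bounded.\quad$\Box$

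\medskip

A bound on $\Pi$ would still allow a large state to be paired with a small adjoint state. The next result shows that all four functions have at most linear growth, and are proportional to $w$ to first order.

\begin{proposition}\label{prop}
The function $w$ is Lipschitz, with $|\nabla w|\le C$. For every $x\in\Gamma$, there are numbers $t_y,t_z,t_p,t_q\in[0,C]$ with $t_yt_p+t_zt_q\ge c$ such that, for $U\in\{y,z,p,q\}$ and $r>0$,
\begin{equation}\label{up}
\sup_{B_r}w\le C(r+\sqrt\epsilon),\qquad\sup_{B_r}|U-t_Uw|\le C(r+\sqrt\epsilon)^{1+\delta}.
\end{equation}
After enlarging $K$, we also have
\begin{equation}\label{low}
\av wr\ge cr,\qquad c\le\av\theta r\le1-c\qquad\hbox{for }K\sqrt\epsilon\le r\le r_0 .
\end{equation}
\end{proposition}

\textbf{Proof.} We work with positive radii in $[K\sqrt\epsilon,r_0]$ and put $\omega(r)=\av wr/r$. Since $\Pi(r)\le C\av wr^2$, we have $\omega\ge c$. Each $U$ has the form $Rh$ with $0\le h\le L$. By continuity, there is $t=t(r)\in[0,L]$ for which the positive and negative parts of $U-tw=R(h-t)$ have the same supremum on $B_r$. As $\|(h-t)^-\|\le t$, (\ref{two}) gives
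\begin{equation}\label{sqrt}
\sup_{B_r}|U-t(r)w|\le C\sqrt{t(r)}\;r^{1+\delta}.
\end{equation}
For $r\le\bar r\le2r$, we subtract two such relations, take means on $B_r$ and divide by $\sqrt{t(r)}+\sqrt{t(\bar r)}$. We obtain
\begin{equation}\label{step}
\left|\sqrt{t(r)}-\sqrt{t(\bar r)}\right|\le\frac{Cr^\delta}{\omega(r)} .
\end{equation}
Let $t_U=t(K\sqrt\epsilon)$ if $\epsilon>0$, and $t_U=t(0+)$ if $\epsilon=0$. By (\ref{step}), the limit exists and $|t(r)-t_U|\le Cr^\delta$.

We show that both members of one of the pairs $(y,p)$, $(z,q)$ have $t_U\ge c$. Let $r_1\le r_0$ be a small constant, to be fixed, and assume $K\sqrt{\epsilon_0}\le r_1$. Among the admissible radii $r\le r_1$, choose $\rho$ minimizing $\omega(r)r^{-\delta/2}$. This is possible also for $\epsilon=0$, since $\omega\ge c$. Then $\omega(\rho)\le\omega(r_1)\le C/r_1$, and $\omega(r)\ge\omega(\rho)(r/\rho)^{\delta/2}$ for $r\le\rho$. Summing (\ref{step}) over dyadic radii, we find
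\begin{equation}\label{tail}
\left|\sqrt{t_U}-\sqrt{t(\rho)}\right|\le\frac{Cr_1^\delta}{\omega(\rho)} .
\end{equation}
One of the two products in $\Pi(\rho)$ is at least $c\rho^2$, and each factor is at most $L\rho\,\omega(\rho)$. So both its factors satisfy $\av U\rho\ge c\rho/\omega(\rho)$. By (\ref{sqrt}), the number $X=\sqrt{t(\rho)}\,\omega(\rho)$ satisfies $X^2+CX\ge c$. Hence $X\ge c_1>0$, with $c_1$ independent of $r_1$. We fix $r_1$ such that $Cr_1^\delta\le c_1/2$ in (\ref{tail}), and we get $\sqrt{t_U}\ge c_1/(2\omega(\rho))\ge cr_1$, as claimed.

For this pair, $\av Ur\ge(t_U-Cr^\delta)\av wr$. Thus $c\av wr^2\le\Pi(r)\le Cr^2$ for $r$ below a fixed constant. For larger radii, $\av wr\le Cr$ is obvious. Now (\ref{mean}) and (\ref{sqrt}) give (\ref{up}). Applying (\ref{decay}) to $w$, we get $\av\theta r+\epsilon r^{-2}\ge c$, which completes (\ref{low}).

Finally, take $x\in D$, with $x\notin\Gamma$ if $\epsilon=0$, and let $\rho=\min\{d(x),\max(\mathrm{dist}(x,\Gamma),\sqrt\epsilon)\}$. By (\ref{dom}) and (\ref{up}), $w\le C\rho$ in $B_\rho(x)$. If $\rho\le\sqrt\epsilon$, then $|\Delta w|\le C/\rho$ in this disc, so $|\nabla w(x)|\le C$. Otherwise $\theta$ is constant in the disc, $|\nabla w|^2$ is subharmonic there, and Caccioppoli's inequality gives the same bound. For $\epsilon=0$, we also use $w\le C\,\mathrm{dist}(\cdot,\Gamma)$ to conclude that $w$ is Lipschitz.\quad$\Box$

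\medskip

For $x\in\Gamma$, we define $\lambda(x)=Q(x)/(t_yt_p+t_zt_q)\in[c,C]$. Comparing (\ref{up}) at two points, and using (\ref{low}), we get
\begin{equation}\label{hol}
|\lambda(x)-\lambda(\bar x)|\le C\left(|x-\bar x|+\sqrt\epsilon\right)^\delta,\qquad x,\bar x\in\Gamma .
\end{equation}
If $\epsilon>0$, then (\ref{up}) also gives, for each fixed $S$,
\begin{equation}\label{gw}
g=Q(x)\Big(\frac{w^2}{\epsilon\lambda(x)}-1\Big)+O(\epsilon^{\delta/2})\quad\hbox{in }D\cap B_{S\sqrt\epsilon}(x),\qquad
w(x)=\sqrt{\epsilon\lambda(x)}\left(1+O(\epsilon^{\delta/2})\right).
\end{equation}

\begin{corollary}\label{open}
If $\epsilon=0$, then $\theta=1_\Omega$ a.e., $\partial\Omega=\Gamma$ and $\Omega$ solves (\ref{P}). In particular, $\min\cJ=\min\cJ_0$.
\end{corollary}

\textbf{Proof.} By (\ref{low}) and Lebesgue's theorem, $\Gamma$ is a null set, which gives the first two assertions. We have $0\le y,z\le Cw\le C\,\mathrm{dist}(\cdot,\RR^2\setminus\Omega)$. So $y$ and $z$ belong to $H^1_0(\Omega)$ and solve (\ref{plate}). Hence $\cJ(\Omega)=\cJ_0(\theta)$, and Proposition \ref{exist} applies.\quad$\Box$

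\section{Blow-up limits and their classification}

For $l>0$, we put
$$\cE_l(v;B)=\int_B|\nabla v|^2+\min\left(v^2/l^2,1\right),\qquad
\phi_l(s)=\left\{\begin{array}{ll}l\,e^{s/l},&s\le0,\\ l+s,&s\ge0.\end{array}\right.$$
For $l=0$, we put $\cE_0(v;B)=\int_B|\nabla v|^2+1_{\{v>0\}}$ and $\phi_0(s)=s^+$. Let $D_\infty$ be the plane or an open half-plane. A nonnegative $W\in H^1_{loc}(\RR^2)$ vanishing outside $D_\infty$ is a \emph{minimizer in} $D_\infty$ if, in every disc $B$, it minimizes $\cE_l(\cdot\,;B)$ among the functions with the same properties which agree with $W$ outside $B$.

Consider solutions $\theta_j$ of (\ref{Pe}) with parameters $\epsilon_j\ge0$, points $x_j$ on their interfaces, and radii $r_j\to0$ such that $l_j=\sqrt{\epsilon_j}/r_j\le1$. We define
\begin{equation}\label{blow}
W_j(\xi)=\frac{w_j(x_j+r_j\xi)}{r_j\sqrt{\lambda_j(x_j)}},
\end{equation}
and we denote by $\tilde D_j$, $\tilde\Omega_j$, $\tilde\Gamma_j$ the sets $D$, $\Omega$, $\Gamma$ associated to $\theta_j$, in the variable $\xi$. On a subsequence, $l_j\to l$, the sets $\tilde D_j$ tend to a plane or half-plane $D_\infty$, and $W_j\to W$ locally uniformly. The function $W$ is Lipschitz, subharmonic, and vanishes outside $D_\infty$. By (\ref{up}), (\ref{low}) and (\ref{gw}), $W(0)=l$ and the mean of $W$ on $B_S(0)$ is at least $cS$ for $S>Kl$.

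\begin{proposition}\label{limit}
The function $W$ is a minimizer of $\cE_l$ in $D_\infty$.
\end{proposition}

\textbf{Proof.} Fix $x\in\Gamma$, $\lambda=\lambda(x)$ and $r\ge K\sqrt\epsilon$. The terms $o(r^2)$ below are uniform in $\epsilon$, $\theta$, $x$ and the competitor, as $r\to0$. For a design $\chi$, let
$$G(v,\chi)=\int_D|\nabla v|^2+\frac{1-\chi}\epsilon v^2+\lambda\chi-2v,\qquad
\mathcal G(\chi)=\min_{v\in H^1_0(D)}G(v,\chi)=\lambda\int_D\chi-(1,R_{\chi,\epsilon}1).$$
If $\epsilon=0$, the second term of $G$ is replaced by the constraint $v\in V_\chi$.

Suppose that $\theta'=\theta$ outside $B_r$, and that $\theta'\ge\theta$ or $\theta'\le\theta$. By (\ref{up}), $N(1)\le Cr$, and $N(h)\le Cr^{1+\delta}$ when $h$ is one of $z-t_y$, $k-t_p$, $f-t_z$, $p-t_q$. By (\ref{bil}), the bracket in (\ref{opt}) equals
$$(t_yt_p+t_zt_q)\,(1,(R'-R)1)+O(r^{2+\delta}),$$
and it is $O(r^2)$. We have $|(R'-R)h|\le\|h\|\,|w'-w|\le Cr\|h\|$ for every $h$. So $\|y'-y\|\le Cr$ by (\ref{dy}). Hence $\Lambda=1+o(1)$, and $J(\cdot,y')=Q(x)+O(r)$ in $B_r$. Thus (\ref{opt}) becomes
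\begin{equation}\label{tors}
\mathcal G(\theta)\le\mathcal G(\theta')+o(r^2).
\end{equation}

Let now $v\in H^1_0(D)$, $v\ge0$, with $v=w$ outside $B_r$. Take $\chi=1_{\{v^2>\epsilon\lambda\}}$ in $B_r$ and $\chi=\theta$ elsewhere. A pointwise comparison of the integrands shows that
$$G(v\vee w,\chi\vee\theta)+G(v\wedge w,\chi\wedge\theta)\le G(v,\chi)+G(w,\theta).$$
We apply (\ref{tors}) to $\chi\vee\theta$ and to $\chi\wedge\theta$, and we obtain $G(w,\theta)\le G(v,\chi)+o(r^2)$. The minimum of $(1-t)s^2/\epsilon+\lambda t$ over $t\in[0,1]$ is $\min(s^2/\epsilon,\lambda)$, and $\int_{B_r}w\le Cr^3$. After rescaling, for every fixed $S\ge K$,
\begin{equation}\label{almost}
\cE_{l_j}(W_j;B_S)\le\cE_{l_j}(v;B_S)+o(1)
\end{equation}
for all $v\ge0$ which vanish outside $\tilde D_j$ and agree with $W_j$ outside $B_S=B_S(0)$.

Let $V$ be a competitor for $W$, equal to $W$ outside $B_{S-1}$. We translate $V$ along the inner normal of $D_\infty$, by amounts tending to zero, to get functions $V_j$ vanishing in $B_{S+1}\setminus\tilde D_j$. No translation is needed if $D_\infty=\RR^2$. Let $\zeta$ be a cut-off function between $B_S$ and $B_{S+s}$, with $s<1$, and use (\ref{almost}) in $B_{S+s}$ with $v=\zeta V_j+(1-\zeta)W_j$. In the ring, $V_j$ and $W_j$ are uniformly Lipschitz and have the same uniform limit. So the ring contributes at most $CSs+o(1)$. By lower semicontinuity, $\cE_l(W;B_S)\le\cE_l(V;B_S)+CSs$, and we let $s\to0$.\quad$\Box$

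\medskip

We use two classical facts on the planar functional $\cE_0$, see Alt, Caffarelli \cite{AC}, Weiss \cite{We} and Velichkov \cite{Ve}.

\smallskip
(F1) The function $\xi_2^+$ is a minimizer in $\RR^2$. Up to rigid motions, it is the only minimizer in $\RR^2$ with nonempty free boundary.

(F2) A minimizer $W$ is harmonic in $\{W>0\}$. If $\varphi$ is smooth, $\varphi^+\le W$ near $\xi\in D_\infty$ and $\varphi(\xi)=W(\xi)=0$, then $|\nabla\varphi(\xi)|\le1$.

\begin{proposition}\label{class}
There is a unit vector $\nu$ such that $W(\xi)=\psi(\xi\cdot\nu)$, where $\psi$ is nondecreasing and has positive derivative on $\{\psi>0\}$. If $D_\infty=\RR^2$, then $\psi=\phi_l$.
\end{proposition}

\textbf{Proof.} By scaling, we may assume $l\in\{0,1\}$. If $l=1$, any minimizer $W$ also minimizes the quadratic functional $\int|\nabla v|^2+1_{\{W<1\}}v^2+1_{\{W\ge1\}}$, which is above $\cE_1$ and agrees with it at $W$. So
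$$\Delta W=\beta(W)\quad\hbox{in }D_\infty,\qquad\beta(s)=s\,1_{\{s<1\}} .$$
Since $s-\beta(s)$ is nondecreasing, a strong comparison principle holds. Namely, if a supersolution $v_2$ lies above a nonnegative subsolution $v_1$, then $\Delta(v_2-v_1)\le v_2-v_1$. Hence, on a connected open set, $v_2>v_1$ or $v_2\equiv v_1$. In particular, $W>0$ in $D_\infty$.

\smallskip
\emph{The plane.} For $l=0$ we apply (F1). For $l=1$ we follow the idea of \cite{SV}. Fix $e\in\RR^2$, and let $\zeta$ be the logarithmic cut-off function between $B_S$ and $B_{S^2}$. For large $S$, define $W_\pm=W\circ(\mathrm{id}\pm\zeta e)^{-1}$. The energy density of $W$ is bounded, and the first order terms cancel after a change of variables. So, in $B_{S^2}$,
$$\cE_1(W_+)+\cE_1(W_-)-2\cE_1(W)\le C|e|^2\int|\nabla\zeta|^2=o(1)\quad\hbox{as }S\to\infty .$$
The functions $W_-$ and $W\wedge W_+$ are competitors for $W$. It follows that
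$$\cE_1(W\vee W_+)\le\cE_1(W_+)\le\cE_1(W)+o(1).$$
In $B_{S/2}$, the function $W\vee W_+$ equals $W\vee W(\cdot-e)$. Thus the latter is a minimizer, since an improvement of it in a fixed disc would produce a competitor better than $W$. By strong comparison, $W(\cdot-e)-W$ does not change sign.

Consequently, no directional derivative of $W$ changes sign, and all values of $\nabla W$ lie on one ray. So $W=\psi(\xi\cdot\nu)$, where $\psi\ge0$ is nondecreasing and nonconstant, $\psi''=\beta(\psi)$ and $\psi(0)=1$. If $\psi'(0)=0$, convexity would give $\psi\ge1$ and then $\psi\equiv1$. So $\psi<1$ on $(-\infty,0)$, and the equation gives $\psi=\phi_1$.

\smallskip
\emph{The half-plane.} We choose coordinates in which $D_\infty=\{\xi_2>0\}$, and put $a=\sup W/\xi_2\in(0,\infty)$. Then
\begin{equation}\label{asym}
W=a\xi_2+o(|\xi|)\quad\hbox{as }|\xi|\to\infty,\quad\xi\in D_\infty .
\end{equation}
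Indeed, $a\xi_2-W$ is nonnegative, superharmonic and Lipschitz, and it vanishes on $\partial D_\infty$. If (\ref{asym}) failed, this function would exceed $cS$ on a disc of radius $cS$ centered on $\partial B_S$, for arbitrarily large $S$. Hopf's lemma and scaling would give $a\xi_2-W\ge c'\xi_2$ in $B_{S/2}\cap D_\infty$, against the definition of $a$.

For $\gamma>1$, we define profiles $\psi_\gamma$ vanishing on $(-\infty,0]$. If $l=0$, then $\psi_\gamma(s)=\gamma s^+$. If $l=1$, then $\psi_\gamma(s)=\sqrt{\gamma^2-1}\,\sinh s$ until the value $1$ is reached, and $\psi_\gamma$ is affine with slope $\gamma$ afterwards. In this case $\psi_\gamma''=\beta(\psi_\gamma)$ on $(0,\infty)$. In both cases $\gamma s^+-C_\gamma\le\psi_\gamma(s)\le\gamma s^+$. In the half-disc $B_S\cap D_\infty$, and for $\tau\in(0,1)$, consider the harmonic functions
$$h=\frac{\xi_1^2-\xi_2^2+2S\xi_2}{4S},\qquad h_1=(1-\tau)\xi_2+\tau h,\qquad h_2=(1+\tau)\xi_2-\tau h .$$
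We have $h\ge0$, $|\nabla h|\le1$, and $h\ge S/4$ on the arc. Thus $|\nabla h_1|\le1\le|\nabla h_2|$.

We first bound $W$ from above. Let $l=1$, $\gamma>\max(a,1)$ and $\gamma(1-\tau)\ge a$. For large $S$, the supersolutions $\psi_\gamma(h_1+s)$, $s>0$, exceed $W$ on the boundary of the half-disc. We decrease $s$ from $+\infty$ and use strong comparison to get $W\le\psi_\gamma(h_1)$. Letting $S\to\infty$ and then $\tau\to0$, we find $W\le\psi_\gamma(\xi_2)$. If $a\le1$, the limit $\gamma\to1$ would give $W\equiv0$. So $a>1$ and $W\le\psi_a(\xi_2)$.

If $l=0$ and $a>1$, the same bound holds by the definition of $a$. If $l=0$ and $a\le1$, then $W\le\xi_2^+$. For any competitor $v$ in the whole plane, $v\wedge\xi_2^+$ is a competitor for $W$ in $D_\infty$, and $v\vee\xi_2^+$ is one for $\xi_2^+$. Adding the two inequalities, we see that $W$ is a minimizer in $\RR^2$, and (F1) settles this case.

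It remains to prove $W\ge\psi_a(\xi_2)$ when $a>1$. Let $1<\gamma<a$ and $\gamma(1+\tau)\le a$. On the diameter, $h_2\le0$. On the arc, (\ref{asym}) gives $W>\gamma h_2$ for large $S$. Suppose that $W<\psi_\gamma(h_2)$ somewhere in the half-disc. Then there is a largest $s>0$ such that $W\le\psi_\gamma(h_2-s)$ at some point of the compact set $\{h_2\ge s\}$. This point is interior to the half-disc, and $\psi_\gamma(h_2-s)$ touches $W$ from below there.

If $W=0$ at this point, then $l=0$ and (F2) is violated. If $W>0$, strong comparison (for $l=0$, the strong maximum principle) extends the contact to a component of $\{h_2>s\}$. Since $h_2$ is harmonic, the closure of this component meets the arc, where contact is impossible. Hence $W\ge\psi_\gamma(h_2)$. We let $S\to\infty$, $\tau\to0$ and $\gamma\to a$.\quad$\Box$

\begin{corollary}\label{flat}
(i) The sets $\tilde\Gamma_j$ converge, locally in the Hausdorff sense, to the line $\{\xi\cdot\nu=0\}$. Every compact subset of $\{\xi\cdot\nu>0\}$ is eventually contained in $\tilde\Omega_j$, and every compact subset of $\{\xi\cdot\nu<0\}$ is eventually disjoint from $\tilde\Omega_j$.

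(ii) If $0<\epsilon\le\epsilon_0$, then $|\nabla g|\ge c/\sqrt\epsilon$ on $\Gamma$.

(iii) For every $\eta>0$, there is $r_\eta>0$ with the following property. If $0\le\epsilon\le r_\eta^2$, $x\in\Gamma$ and $0<r\le r_\eta$, there is a line through $x$ such that each point of $\Gamma\cap B_r(x)$ is within $\eta r$ of the line, and each point of the line in $B_r(x)$ is within $\eta r$ of $\Gamma$.
\end{corollary}

\textbf{Proof.} Let $l>0$. By (\ref{gw}), the functions $g_j(x_j+r_j\xi)/Q(x_j)$ tend to $W^2/l^2-1$, uniformly on bounded parts of $\tilde D_j$. The states and adjoint states, rescaled as in (\ref{blow}), are locally bounded together with their Laplacians. So the convergence holds in $\mathcal C^1_{loc}(D_\infty)$. By Proposition \ref{class}, the limit vanishes exactly on the line $\{\xi\cdot\nu=0\}\subset D_\infty$, with nonzero gradient. This proves (i) for $l>0$. It also proves (ii), by contradiction, with the choice $r_j=\sqrt{\epsilon_j}$.

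Let $l=0$. By (\ref{up}) and (\ref{low}), every limit point of $\tilde\Gamma_j$ belongs to $\partial\{W>0\}=\{\xi\cdot\nu=0\}$. Suppose that a disc misses $\tilde\Gamma_j$ on a subsequence. We may assume that the design is identically $1$, or identically $0$, on it. Then $W$ is harmonic in the disc, or it vanishes there by (\ref{decay}). In both cases the disc misses $\partial\{W>0\}$. On compact sets on the side $\{W>0\}$, the design must eventually equal $1$. By (\ref{low}), it equals $0$ on the other side. This proves (i).

If (iii) were false, we would have counterexamples with $\epsilon_j\to0$ and $r_j\to0$. If $r_j\ge\sqrt{\epsilon_j}$, they contradict (i). If $r_j<\sqrt{\epsilon_j}$, we blow up at the scale $\sqrt{\epsilon_j}$. By the implicit function theorem, the interfaces then converge to a line as $\mathcal C^1$ graphs. So they are flat at all smaller scales, again a contradiction.\quad$\Box$

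\section{Uniform regularity and the number of holes}

Flatness at every scale does not prevent the normal from turning slowly. We now obtain a rate, which holds through the transition layer. Let $0<\epsilon\le\epsilon_0$. For $x\in\Gamma$ and $r\ge\sqrt\epsilon$, set
$$E(x,r)=\frac1r\,\min_{|\nu|=1}\ \sup_{B_r(x)}\left|w-\sqrt{\lambda(x)}\,\phi_{\sqrt\epsilon}\big((\cdot-x)\cdot\nu\big)\right|,$$
and let $\nu(x,r)$ be a minimizing direction. By (\ref{up}), $E\le C$. For $r\le\bar r\le2r$ and $\bar x\in\Gamma$ with $|\bar x-x|\le r$, we have
\begin{eqnarray}
|\nu(x,r)-\nu(x,\bar r)|&\le&C\big(E(x,r)+E(x,\bar r)\big),\label{nu1}\\
|\nu(x,4r)-\nu(\bar x,4r)|+r^{-1}|(\bar x-x)\cdot\nu(x,4r)|&\le&C\big(E(x,4r)+E(\bar x,4r)+r^\delta\big).\label{nu2}
\end{eqnarray}
For (\ref{nu1}), we evaluate the two profiles on $\partial B_r(x)$, in the direction of the difference of the two vectors. For (\ref{nu2}), we may assume that the last parenthesis is small. Then both profiles are in their affine range on $B_r(x+2r\nu(x,4r))$, and we compare their coefficients, using (\ref{hol}).

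\begin{proposition}\label{rate}
We have $E(x,r)\le C\,(r/d(x))^\delta$ for all $x\in\Gamma$ and $r\ge\sqrt\epsilon$.
\end{proposition}

\textbf{Proof.} For each solution, $\mathcal M=\sup_{x,r}E(x,r)(d(x)/r)^\delta$ is finite, since $\epsilon>0$. Suppose that $\mathcal M_j\to\infty$ along a sequence of solutions. As in \cite{Si}, we choose $x_j$ and $r_j$ such that
$$E_j:=E(x_j,r_j)\ge\frac12\mathcal M_j\,(r_j/d(x_j))^\delta .$$
Then $r_j/d(x_j)\to0$ and $r_j^\delta=o(E_j)$. The blow-up (\ref{blow}) has $D_\infty=\RR^2$, so $E_j\to0$ by Proposition \ref{class}. We rotate the coordinates so that $\nu(x_j,r_j)=e_2$.

By the definition of $\mathcal M_j$, we have $E(x,\rho r_j)\le CE_j\rho^\delta$ for all $\rho\ge l_j$ and all interface points with $|x-x_j|\le d(x_j)/2$. Together with (\ref{nu1}), this shows that
\begin{equation}\label{V}
V_j=\frac{W_j-\phi_{l_j}(\xi_2)}{E_j}\qquad\hbox{satisfies}\qquad|V_j(\xi)|\le C(1+|\xi|)^{1+\delta}.
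\end{equation}
Fix $S\ge1$. Let $\bar\xi\in\tilde\Gamma_j\cap B_S$, $l_j\le\rho\le S$ and $\nu=\nu(x_j+r_j\bar\xi,\rho r_j)$. For large $j$, (\ref{nu1}) and (\ref{nu2}) give
\begin{equation}\label{strip}
|\nu-e_2|\le C_SE_j,\qquad\tilde\Gamma_j\cap B_\rho(\bar\xi)\subset\left\{|(\xi-\bar\xi)\cdot\nu|\le CE_j\rho^{1+\delta}\right\}.
\end{equation}
For fixed $\rho$, Corollary \ref{flat}(i) shows that $\tilde\Omega_j$ contains the part of $B_\rho(\bar\xi)$ above this strip and misses the part below it. Finally, by (\ref{hol}) and (\ref{gw}),
\begin{equation}\label{onG}
W_j=l_j+o(E_j)\quad\hbox{on }\tilde\Gamma_j\cap B_S .
\end{equation}
We shall find $m\in\RR$ such that, on a subsequence,
\begin{equation}\label{contra}
W_j-\phi_{l_j}(\xi\cdot\nu_j)=o(E_j)\quad\hbox{in }B_1,\qquad\nu_j=\frac{(mE_j,1)}{|(mE_j,1)|}.
\end{equation}
This contradicts the definition of $E_j$.

\smallskip
\emph{The case $l_j\to l>0$.} On bounded sets, we have
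$$l_j^2\Delta V_j=(1-1_{\tilde\Omega_j})V_j+\frac{1_{\{\xi_2>0\}}-1_{\tilde\Omega_j}}{E_j}\,\phi_{l_j}(\xi_2)+o(1).$$
In $B_S$, the second term is bounded by $C_S/E_j$ and supported in $\{|\xi_2|\le C_SE_j\}$. Its mass in a disc of radius $\rho$ is therefore at most $C_S\rho$, and its logarithmic potential is uniformly H\"older continuous. So, on a subsequence, $V_j\to V$ locally uniformly. By (\ref{onG}), $V(0)=0$, and $\xi_2=-E_j(V(\xi_1,0)+o(1))$ on $\tilde\Gamma_j\cap B_S$. We obtain
$$\Delta V=l^{-2}\,1_{\{\xi_2<0\}}V-l^{-1}V\,\mathcal H^1|_{\{\xi_2=0\}} .$$

We take the Fourier transform in $\xi_1$, in the sense of tempered distributions, with dual variable $\omega$. On $\{\omega\ne0\}$, the growth bound (\ref{V}) selects the decaying exponentials. So $\hat V$ equals $\hat V(\omega,0)e^{-|\omega|\xi_2}$ for $\xi_2>0$ and $\hat V(\omega,0)e^{\sqrt{\omega^2+l^{-2}}\,\xi_2}$ for $\xi_2<0$. The jump condition on the axis reads
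$$\left(|\omega|+\sqrt{\omega^2+l^{-2}}-l^{-1}\right)\hat V(\omega,0)=0 .$$
The factor is positive for $\omega\ne0$, so $\hat V$ is supported in $\{\omega=0\}$. By (\ref{V}), $V$ is affine in $\xi_1$. Its two coefficients solve the corresponding ordinary differential equation and have polynomial growth, so they are multiples of $\phi_l'$. Since $V(0)=0$, we get $V=m\,\xi_1\phi_l'(\xi_2)$, which is (\ref{contra}).

\smallskip
\emph{The case $l_j\to0$.} On the closure of $\tilde\Omega_j$, consider $v_j=(W_j-l_j-\xi_2)/E_j$. It equals $V_j$ where $\xi_2\ge0$, and $\Delta v_j\to0$ uniformly in $\tilde\Omega_j$. Fix $\rho\in(0,1)$. The bound for $E$ at $\bar\xi$, together with (\ref{hol}) and (\ref{strip}), gives
\begin{equation}\label{neu}
\Big|v_j(\xi)-v_j(\bar\xi)-(\xi-\bar\xi)\cdot\frac{\nu-e_2}{E_j}\Big|\le C\rho^{1+\delta}+o(1)
\end{equation}
for $\xi$ in the closure of $\tilde\Omega_j\cap B_\rho(\bar\xi)$. The vector $(\nu-e_2)/E_j$ is bounded by $C_S$, and its second component tends to zero because $|\nu|=1$.

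By (\ref{neu}) and interior estimates, a subsequence of $v_j$ converges, uniformly on bounded parts of the closure of $\tilde\Omega_j$, to a continuous function $v$. We take $v$ even in $\xi_2$. It is harmonic for $\xi_2\ne0$, and (\ref{neu}) gives $|v(\xi_1,\rho)-v(\xi_1,0)|\le C\rho^{1+\delta}$. So its normal derivative vanishes on the axis, and $v$ is harmonic in $\RR^2$. By (\ref{V}) and $v(0)=0$, we have $v=m\xi_1$.

Thus $W_j=l_j+\xi\cdot\nu_j+o(E_j)$ on the closure of $\tilde\Omega_j\cap B_3$. By (\ref{onG}), $\tilde\Gamma_j\cap B_3\subset\{|\xi\cdot\nu_j|\le s_j\}$ with $s_j=o(E_j)$. The functions $u_j=W_j-\phi_{l_j}(\xi\cdot\nu_j)$ are uniformly Lipschitz, so $u_j=o(E_j)$ on $B_2\cap\{\xi\cdot\nu_j\ge-s_j\}$. In the rest of $B_2$, we have $|u_j|\le CE_j$ and $|\Delta u_j-l_j^{-2}u_j|\le Cr_j$. Let $\zeta_j$ solve $\Delta\zeta_j=l_j^{-2}\zeta_j$ in $B_2$, with $\zeta_j=1$ on $\partial B_2$. The maximum principle gives $|u_j|\le o(E_j)+CE_j\zeta_j$. As $\zeta_j\to0$ uniformly in $B_1$, we obtain (\ref{contra}).\quad$\Box$

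\begin{corollary}\label{normal}
On every compact subset of $D$, the normal $n=\nabla g/|\nabla g|$ to $\Gamma$ is H\"older continuous with exponent $\alpha=\delta/6$, uniformly for $0<\epsilon\le\epsilon_0$.
\end{corollary}

\textbf{Proof.} Here the constants may depend on the compact set. Let $x$, $\bar x$ be points of $\Gamma$ in it, with $r=|x-\bar x|\le1$, and put $\ell=\sqrt\epsilon$. We may assume $2\ell<d(x)$. Otherwise $\epsilon$ is bounded below, and elliptic estimates and Corollary \ref{flat}(ii) suffice.

The function $g(x+\ell\xi)$ is bounded in $\mathcal C^{1,1/2}(B_1)$. By Corollary \ref{flat}(ii), this gives
$$|n(x)-n(\bar x)|\le C(r/\ell)^{1/2}.$$
By (\ref{gw}) and Proposition \ref{rate}, the same function differs from $Q(x)\big(\phi_1(\xi\cdot\nu(x,\ell))^2-1\big)$ by $O(\ell^\delta)$ in $B_1$. By interpolation, the gradients differ by $O(\ell^{\delta/3})$, so $|n(x)-\nu(x,\ell)|\le C\ell^{\delta/3}$. The same holds at $\bar x$. Using (\ref{nu1}), (\ref{nu2}) and Proposition \ref{rate}, we get
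$$|n(x)-n(\bar x)|\le C(r+\ell)^{\delta/3}.$$
We use the first estimate if $\ell\ge\sqrt r$, and the second one otherwise.\quad$\Box$

\bigskip

\textbf{Proof of Theorem \ref{main}.} We use the theorem of Reifenberg \cite{Re} in the following form. A compact planar set with the property in Corollary \ref{flat}(iii), for a sufficiently small absolute constant $\eta$, is a one-dimensional topological manifold without boundary. Fix such an $\eta\le1/30$, put $r_*=r_\eta/2$ and assume $\epsilon_0\le r_\eta^2$. Then, for $0\le\epsilon\le\epsilon_0$, the interface $\Gamma$ is a finite union of disjoint Jordan curves.

\emph{Separation of the curves.} Let $x,\bar x\in\Gamma$ with $0<\rho=|x-\bar x|\le r_*$. Flatness in $B_{2\rho}(x)$ provides a point of $\Gamma$ within $3\eta\rho$ of their midpoint, hence within $3\rho/5$ of both. By iteration, $x$ and $\bar x$ are joined by chains in $\Gamma$ with arbitrarily small steps. So they lie on the same curve. Distinct curves are thus more than $r_*$ apart, and their number is bounded by a constant $N_0$.

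By Corollary \ref{open}, the problem (\ref{P}) has solutions, and the characteristic function of any solution minimizes $\cJ_0$. This gives (i). Assertion (ii) follows from Corollaries \ref{flat}(ii) and \ref{normal}.

\emph{Convergence of the boundaries.} Let $\theta_j=1_{\Omega_j}$ be solutions for positive $\epsilon_j\to0$, with interfaces $\Gamma_j$. By Proposition \ref{exist} and Corollary \ref{open}, a subsequence converges in $L^1$ to $1_\Omega$, where $\Omega$ is an optimal plate with boundary $\Gamma$. The density bounds (\ref{low}) pass to the limit, so every limit point of $\Gamma_j$ belongs to $\Gamma$. Conversely, if a disc misses $\Gamma_j$ on a subsequence, then $\theta_j$ and $1_\Omega$ are a.e.\ constant on it, and the disc misses $\Gamma$. Thus $\Gamma_j\to\Gamma$ in the Hausdorff distance. If $\Gamma$ is empty, this means that $\Gamma_j$ is eventually empty. It also follows that $\Omega_j$ and $\Omega$ coincide outside any given neighborhood of $\Gamma$, for large $j$.

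Near a point of $\Gamma\cap D$, the inner normals of $\Omega_j$ are almost constant in a disc of fixed radius, by Corollary \ref{normal}. A segment in this direction can cross $\Gamma_j$ only by entering $\Omega_j$, hence at most once. So the curves $\Gamma_j$ are locally graphs with bounded $\mathcal C^{1,\alpha}$ norms. By the Arzel\`a--Ascoli theorem, they converge in $\mathcal C^1$, and $\Gamma\cap D$ is of class $\mathcal C^{1,\alpha}$.

\emph{The homeomorphism.} By the Schoenflies theorem, each curve $\gamma$ of $\Gamma$ is the middle circle of a closed topological annulus $A_\gamma$, and these annuli may be chosen disjoint. By (\ref{low}), one component of $A_\gamma\setminus\gamma$ lies in $\Omega$ and the other one outside $\overline\Omega$. For large $j$, the set $\Gamma_j$ lies in the interiors of the annuli, and $\Omega_j$ coincides with $\Omega$ outside these interiors.

Since $\Gamma_j\cap A_\gamma$ converges to the connected set $\gamma$, any two of its points are eventually joined by a chain in $\Gamma_j$ with steps at most $r_*$. By the separation property, $\Gamma_j\cap A_\gamma$ is a single Jordan curve $\gamma_j$. It separates the two boundary circles of $A_\gamma$, because exactly one of them lies in $\Omega_j$. So $\gamma_j$, like $\gamma$, cuts $A_\gamma$ into two closed annuli. Hence there is a homeomorphism of $A_\gamma$ which fixes its boundary and maps $\gamma$ onto $\gamma_j$. We extend these maps by the identity, and we obtain a homeomorphism of $\RR^2$ mapping $\Omega$ onto $\Omega_j$.

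If the topological assertion in (iii) failed for arbitrarily small $\epsilon$, a sequence of counterexamples would contradict what we have just proved. So it holds after decreasing $\epsilon_0$.

\emph{The cost.} By (\ref{up}), the penalized states satisfy $0\le y,z\le C\sqrt\epsilon$ on $\partial\Omega_\epsilon$. Applying the maximum principle twice, we get $0\le y-y_{\Omega_\epsilon}\le C\sqrt\epsilon$ in $\Omega_\epsilon$. Consequently,
$$\min\cJ\le\cJ(\Omega_\epsilon)\le\min\cJ_\epsilon+C\sqrt\epsilon\le\min\cJ+C\sqrt\epsilon .$$
This completes (iii) and (iv).\quad$\Box$

\begin{remark}
The proof of (ii) compares $\theta$ only with designs that differ from it in one small disc. So (ii) also holds for designs that cannot be improved inside any disc of a given radius, with constants depending on this radius. The same proof applies to the state equation $y=R^nf$, for any $n\ge1$, with the pairs $(R^if,R^{n+1-i}k)$, $1\le i\le n$, in place of $(z,q)$ and $(y,p)$. For $n=1$, this is the penalized membrane of \cite{NPT}. The threshold $\epsilon_0$ is obtained by compactness and is not explicit.
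\end{remark}

\section{Examples}

\textbf{Example 1.} Optimal plates may have arbitrarily many holes. Let $D$ be a disc, $f=1$ and $J=Q(x)-y$. Take a smooth domain $A\subset\subset D$ with $m$ holes, and a closed disc inside each hole. Choose $Q$ such that $Q\le\eta$ on $A$ and the integral of $Q$ on each of these discs exceeds $\int_Dy_D$. Fix $r$ so small that $A_r=\{x\in A;\ \mathrm{dist}(x,\partial A)>3r\}$ still has $m$ holes.

An optimal plate $\Omega$ has nonpositive cost, so it contains none of the discs. Comparison with $\Omega\cup A$ gives $\int(y_{\Omega\cup A}-y_\Omega)\le\eta|A|$. Since $y_{\Omega\cup A}\ge y_A$, for small $\eta$ we have $\av yr\ge c$ at all points of $A_r$, with $c$ independent of $Q$. Here $p=z=w$ and $q=y\le Cz$, so $\Pi(r)\ge c$ at these points. On the other hand, (\ref{fill}) gives $\Pi(r)\le C\eta r^2$ at the points of $A_r\setminus\Omega$, with an absolute constant, because $\Lambda=1$. Thus $A_r\subset\Omega$ for small $\eta$, and $\Omega$ has at least $m$ holes. By Theorem \ref{main}, so does every $\Omega_\epsilon$ with $\epsilon\le\epsilon_0$.

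\medskip

\textbf{Example 2.} Some restriction on the cost is necessary. In Examples 2 and 3 of \cite{TM}, the load is a positive constant and $J=y-y_d$, where $y_d=1$ on a ring or a disc $A$ and $y_d=-1$ elsewhere. This cost does not satisfy (\ref{cost}). For every open set,
$$\cJ(\Omega)=\int_\Omega y_\Omega+|\Omega\setminus A|-|\Omega\cap A|>-|A| .$$
If $\Omega$ is obtained by removing a square grid from the interior of $A$, then $y_\Omega\to0$ as the grid is refined, and $\cJ(\Omega)\to-|A|$. So no optimal plate exists, and the holes observed in a computation with this cost cannot be those of an optimal plate.

\end{document}
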